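# A Short Proof of the Non-convergence of Probabilistic Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic direct search is a derivative-free method that polls along random directions. Huang and Zhang proved that, on convex objectives, it fails to approach the solution set with positive probability if the polling directions are probabilistically ascent beyond an explicit threshold. Their proof rests on a conditional Chernoff bound. We give a shorter proof, which sums one geometric series of fractional moments of the step sizes and applies Markov's inequality once. The proof reaches the same threshold and covers every non-optimal starting point. The inequality it produces also gives explicit lower bounds for the probability of non-convergence, with an exponent that cannot be improved.

**Keywords:** Derivative-free optimization, Direct search, Non-convergence analysis, Fractional moment

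## 1 Introduction

We study probabilistic direct search applied to the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable. At each iteration, the method tries a few random directions. If one of them decreases $f$ sufficiently, the method moves and multiplies the step size by $\gamma\ge1$. Otherwise, it stays in place and multiplies the step size by $\theta\in(0,1)$.

Gratton et al. [5] introduced the method. Under standard assumptions on $f$, they proved that it converges if every iteration polls a uniformly good descent direction with conditional probability at least $1-p_*$, where

$$p_* = \frac{\log\gamma}{\log(\theta^{-1}\gamma)}. \tag{1.2}$$

Huang and Zhang [6] established a result in the opposite direction. Suppose that every iteration polls no descent direction with conditional probability at least $p>p_*$. Their main theorem [6, Theorem 3.2] states that the iterates $X_k$ and the solution set $\mathcal{S}$ satisfy

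$$\mathbb{P}\Big(\liminf_{k\to\infty}\operatorname{dist}(X_k,\mathcal{S})=0\Big)<1 \tag{1.3}$$

if $\operatorname{dist}(x_0,\mathcal{S})>\alpha_0/(1-\theta)$, where $x_0$ is the starting point and $\alpha_0$ is the initial step size. The revised version of their paper obtains non-convergence from every non-optimal starting point and bounds its probability from below [7, Theorems 3.2 and 3.3].

Both versions begin with a short argument based on the expected step sizes. That argument requires $p>(\gamma-1)/(\gamma-\theta)$, which is more restrictive than $p>p_*$ when $\gamma>1$. To reach $p_*$, both turn to a conditional Chernoff bound, and we know of no proof that proceeds otherwise. Can the short argument be made to reach $p_*$?

We show that it can, by replacing each step size with its $s$-th power for a small $s>0$. The expectation of this power is multiplied at each iteration by at most $p\theta^s+(1-p)\gamma^s$, and this factor is less than one for small $s$ exactly when $p>p_*$. We thus obtain (1.3) for every $x_0\notin\mathcal{S}$, using only the tower property and Markov's inequality. The theorem is due to Huang and Zhang, and our contribution is the proof.

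Section 2 describes the algorithm and the origin of the ideas we use. Section 3 contains the proof, which consists of Lemma 3.1, Lemma 3.2, and Theorem 3.1, followed by its consequences. Section 4 discusses tightness, and Section 5 concludes the paper.

## 2 Preliminaries

Background on derivative-free optimization can be found in [3], and surveys of direct search in [4, 8]. Assumptions that hold with a given probability conditioned on the past were introduced for trust-region methods in [2] and brought to direct search in [5].

Our proof combines ideas from two sources. From Huang and Zhang we take the plan of bounding the distance traveled by a series of step sizes, the first-moment argument [6, Theorem 3.1], and the use of an initial run of unsuccessful iterations [6, Lemma 3.4]. The observation that such iterations add nothing to the distance appears in [7, Lemma 3.2]. The second source is the theory of perpetuities, which are series of products of i.i.d. random factors. There, it is standard to bound a moment of order $s\le1$ by the subadditivity of $t\mapsto t^s$. See Alsmeyer, Iksanov, and Rösler [1, proof of Theorem 1.4], who credit the estimate to Kellerer. No result from these works is assumed in our proofs.

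### 2.1 The direct-search framework

**Algorithm 2.1** Direct search with sufficient decrease

Input: $x_0\in\mathbb{R}^n$, $\alpha_0>0$, $\theta\in(0,1)$, $\gamma\ge1$, and a forcing function $\rho:(0,\infty)\to(0,\infty)$. Repeat the following for $k=0,1,\dots$.

1. Draw a finite nonempty set $\mathcal{D}_k$ of unit vectors.
2. Call the iteration *successful* if some $d\in\mathcal{D}_k$ satisfies
$$f(x_k)-f(x_k+\alpha_kd)>\rho(\alpha_k). \tag{2.1}$$
3. After a successful iteration, pick such a $d$ and put $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$. After an unsuccessful one, put $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

The restriction to unit vectors is the blanket assumption of [6, 7]. The rule for picking $d$ is arbitrary. After a successful iteration we use only $\alpha_{k+1}\le\gamma\alpha_k$, so an upper limit on the step size is also allowed.

### 2.2 The probabilistic setting

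We write $\mathfrak{D}_k$, $X_k$, and $A_k$ for the random counterparts of $\mathcal{D}_k$, $x_k$, and $\alpha_k$, and we set $G_k=\nabla f(X_k)$. Let $\{\mathcal{F}_k\}_{k\ge-1}$ be a filtration such that $\mathcal{F}_{-1}$ is trivial and both $\mathfrak{D}_k$ and $X_{k+1}$ are $\mathcal{F}_k$-measurable. This covers the filtrations of [6] and [7].

Iteration $k$ is unsuccessful if and only if $X_{k+1}=X_k$. Hence $A_k$ is $\mathcal{F}_{k-1}$-measurable, as is $G_k$. Each $A_k$ is bounded by $\alpha_0\gamma^k$. The indicator of an event $E$ is denoted by $\mathbb{1}(E)$, and relations involving conditional expectations hold almost surely.

The set $\mathcal{S}$ of minimizers of $f$ is closed. It may be empty, in which case $\operatorname{dist}(\cdot,\mathcal{S})=\infty$.

**Definition 2.1** (Cosine measure)**.** For a finite nonempty set $\mathcal{D}$ of unit vectors, let $\operatorname{cm}(\mathcal{D},v)=\max_{d\in\mathcal{D}}d^{\mathsf T}v/\|v\|$ if $v\ne0$, and let $\operatorname{cm}(\mathcal{D},0)=1$.

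## 3 Failure of convergence under probabilistic ascent

We start from the assumption of Huang and Zhang.

**Definition 3.1** ([6, Definition 3.1])**.** Let $p\in[0,1]$. We call $\{\mathfrak{D}_k\}$ *$p$-probabilistically ascent* if

$$\mathbb{P}\big(\operatorname{cm}(\mathfrak{D}_k,-G_k)\le0\mid\mathcal{F}_{k-1}\big)\ge p\,\mathbb{1}(G_k\ne0)\quad\text{for each }k\ge0.$$

The analysis involves the conditional probability of an unsuccessful iteration and the total distance traveled, namely

$$P_k=\mathbb{P}(X_{k+1}=X_k\mid\mathcal{F}_{k-1}),\qquad T=\sum_{k=0}^\infty\|X_{k+1}-X_k\|.$$

Note that $\|X_k-x_0\|\le T$ for every $k$.

**Lemma 3.1.** *If $f$ is convex and differentiable and $\{\mathfrak{D}_k\}$ is $p$-probabilistically ascent, then $P_k\ge p$ for each $k\ge0$.*

**Proof.** If $G_k=0$ or $\operatorname{cm}(\mathfrak{D}_k,-G_k)\le0$, then convexity gives

$$f(X_k+A_kd)\ge f(X_k)+A_kd^{\mathsf T}G_k\ge f(X_k)\quad\text{for all }d\in\mathfrak{D}_k,$$

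so (2.1) fails. In other words,

$$\{\operatorname{cm}(\mathfrak{D}_k,-G_k)\le0\}\cup\{G_k=0\}\subseteq\{X_{k+1}=X_k\}. \tag{3.1}$$

Therefore $P_k\ge\max\{p\,\mathbb{1}(G_k\ne0),\,\mathbb{1}(G_k=0)\}\ge p$. □

### 3.1 Non-convergence analysis by a fractional moment

The threshold $p_*$ enters through the next lemma.

**Lemma 3.2.** *If $p\in(p_*,1]$, then there exists $s\in(0,1]$ such that*

$$\lambda:=p\theta^s+(1-p)\gamma^s<1. \tag{3.2}$$

*For any such $s$, any $k\ge0$, and any event $E\in\mathcal{F}_{k-1}$ on which $P_k\ge p$, we have*

$$\mathbb{E}\big(A_{k+1}^s\mathbb{1}(E)\big)\le\lambda\,\mathbb{E}\big(A_k^s\mathbb{1}(E)\big). \tag{3.3}$$

**Proof.** At $s=0$, the function $s\mapsto p\theta^s+(1-p)\gamma^s$ has value $1$ and derivative

$$p\log\theta+(1-p)\log\gamma=(p_*-p)\log(\theta^{-1}\gamma)<0.$$

Hence (3.2) holds for all small $s>0$. Since $\theta^s<\gamma^s$, the update of the step size gives

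$$\mathbb{E}(A_{k+1}^s\mid\mathcal{F}_{k-1})\le\big[P_k\theta^s+(1-P_k)\gamma^s\big]A_k^s\le\lambda A_k^s\quad\text{on }E.$$

Integrating over $E$ yields (3.3). □

We can now prove the main theorem.

**Theorem 3.1.** *Let $f$ be convex and differentiable, and let $\{\mathfrak{D}_k\}$ be $p$-probabilistically ascent with $p>p_*$. Take $s$ and $\lambda$ as in Lemma 3.2. Then, for every $r>0$ and every integer $N\ge0$,*

$$\mathbb{P}(T<r)\ge p^N\left[1-\frac{1}{1-\lambda}\Big(\frac{\alpha_0\theta^N}{r}\Big)^s\right]. \tag{3.4}$$

*Consequently, $\mathbb{P}(T<r)>0$ for every $r>0$, and*

$$\mathbb{P}\Big(\liminf_{k\to\infty}\operatorname{dist}(X_k,\mathcal{S})=0\Big)<1\quad\text{whenever }x_0\notin\mathcal{S}.$$

**Proof.** Let $E_N\in\mathcal{F}_{N-1}$ be the event that the first $N$ iterations are unsuccessful, with $E_0$ being the sure event. By Lemma 3.1, we have $\mathbb{P}(E_{k+1})=\mathbb{E}(P_k\mathbb{1}(E_k))\ge p\,\mathbb{P}(E_k)$ for each $k$. Thus $\mathbb{P}(E_N)\ge p^N$.

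On $E_N$, the iterate does not move before iteration $N$, so $A_N=\alpha_0\theta^N$ and $T\le\sum_{k\ge N}A_k$. Since $t\mapsto t^s$ is subadditive on $[0,\infty)$, it follows that $T^s\le\sum_{k\ge N}A_k^s$ on $E_N$. Inequality (3.3) applies with $E=E_N$ for every $k\ge N$. Markov's inequality therefore gives

$$r^s\,\mathbb{P}\big(E_N\cap\{T\ge r\}\big)\le\sum_{k=N}^\infty\mathbb{E}\big(A_k^s\mathbb{1}(E_N)\big)\le\sum_{k=N}^\infty\lambda^{k-N}(\alpha_0\theta^N)^s\,\mathbb{P}(E_N)=\frac{(\alpha_0\theta^N)^s}{1-\lambda}\,\mathbb{P}(E_N). \tag{3.5}$$

Hence $\mathbb{P}(E_N\cap\{T<r\})$ is at least $\mathbb{P}(E_N)$ times the bracket in (3.4). This proves (3.4) when the bracket is nonnegative, and (3.4) is trivial otherwise.

As $p>0$ and $\theta<1$, the right-hand side of (3.4) is positive for large $N$. Finally, if $x_0\notin\mathcal{S}$, choose $0<r<\operatorname{dist}(x_0,\mathcal{S})$. On the event $\{T<r\}$, we have $\operatorname{dist}(X_k,\mathcal{S})\ge\operatorname{dist}(x_0,\mathcal{S})-r>0$ for all $k$. □

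Theorem 3.1 contains [6, Theorem 3.2], whose hypothesis $\operatorname{dist}(x_0,\mathcal{S})>\alpha_0/(1-\theta)$ implies $x_0\notin\mathcal{S}$. Nothing in the rest of the paper is needed for this result.

**Remark 3.1.** The proof in [6] studies the proportion of iterations that poll no descent direction. It bounds the lower tail of this proportion, conditioned on an initial run, by optimizing an exponential moment and making a Taylor expansion [6, Lemmas 3.2 and 3.3]. It then chooses an auxiliary level $q\in(p_*,p)$, takes a union bound over all later iterations, and compares the step sizes termwise with a geometric sequence [6, Lemma 3.4]. The proof in [7] keeps the conditional Chernoff bound and adds a lemma on shifting the process [7, Lemmas 3.3 and 3.4, Proposition 3.2].

Lemma 3.2 and (3.5) replace these steps. The quantity $\mathbb{E}(A_k^s)$ is itself an exponential moment of the number of unsuccessful iterations. The saving comes from summing these moments *before* passing to probabilities, so that no tail estimate is needed for any individual iteration. The choice $s=1$ and $N=0$, when admissible, is the argument of [6, Theorem 3.1].

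### 3.2 Lower bounds for the probability of non-convergence

Quantitative results follow by choosing $N$ in (3.4). Define

$$\beta=\frac{\log p}{\log\theta},\qquad R=\alpha_0\Big(\frac{2}{1-\lambda}\Big)^{1/s}.$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$\mathbb{P}(T<r)\ge\frac p2\Big(\frac rR\Big)^\beta\quad\text{for }0<r\le R,\qquad \mathbb{P}(T<r)\ge1-\frac12\Big(\frac Rr\Big)^s\quad\text{for }r\ge R. \tag{3.6}$$

**Proof.** The bracket in (3.4) equals $1-\frac12(R\theta^N/r)^s$, so $N=0$ gives the second bound. For the first, take the least $N\ge0$ with $\theta^N\le r/R$. The bracket is then at least $1/2$. Moreover, $\theta^N\ge\theta r/R$, and hence $p^N=(\theta^N)^\beta\ge p\,(r/R)^\beta$. □

These bounds transfer to other measures of optimality.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $\mu:\mathbb{R}^n\to\mathbb{R}$ be lower semicontinuous. Then*

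$$\mathbb{P}\Big(\inf_{k\ge0}\mu(X_k)\ge\mu(x_0)-\varepsilon\Big)>0\quad\text{for every }\varepsilon>0.$$

*If $\mu$ is Lipschitz continuous near $x_0$ with constant $K>0$, then this probability is at least $\frac p2\big(\frac{\varepsilon}{KR}\big)^\beta$ for all sufficiently small $\varepsilon>0$.*

**Proof.** Choose $r>0$ such that $\mu(x)\ge\mu(x_0)-\varepsilon$ whenever $\|x-x_0\|<r$. The event in question contains $\{T<r\}$, which has positive probability. In the Lipschitz case, we may take $r=\varepsilon/K\le R$ for small $\varepsilon$ and apply (3.6). □

The gradient of a differentiable convex function on $\mathbb{R}^n$ is continuous [9, Theorem 25.5]. Thus the choices $\mu=\|\nabla f\|$ and $\mu=f$ give the conclusions of [6, Corollaries 3.1 and 3.2] for every $x_0\notin\mathcal{S}$. The choice $\mu=\operatorname{dist}(\cdot,\mathcal{S})$ with $p=1/2$ gives the bound displayed in [7, Example 3.1].

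**Remark 3.2.** The estimates for random series in [6] follow from the same computation. Let $\{Y_k\}$ be an adapted 0-1 process with $\mathbb{P}(Y_k=1\mid\mathcal{F}_{k-1})\ge p>p_*$, and let $U_k=\prod_{\ell=0}^{k-1}\gamma^{1-Y_\ell}\theta^{Y_\ell}$. In Lemma 3.2 and (3.5), read "$Y_k=1$" for "iteration $k$ is unsuccessful", and replace $A_k$, $\alpha_0$, and $T$ with $U_k$, $1$, and $\sum_{k\ge N}U_k$. On $E_N$ we have $\sum_{1\le k<N}U_k\le\theta/(1-\theta)$. Therefore, the lower bounds in (3.4) and (3.6) hold with $\alpha_0=1$ for

$$\mathbb{P}\Big(\sum_{k=1}^\infty U_k<\frac{\theta}{1-\theta}+r\Big).$$

This proves the nontrivial implication of [6, Lemma 3.4]. It also proves [6, Proposition 3.1], with any exponents $C_1>\beta$ and $C_3\in(0,s)$ in the notation used there.

### 3.3 Non-convergence under an asymptotic assumption

Huang and Zhang also treat a weaker, asymptotic assumption, using the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. Lemma 3.2 suffices here as well.

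**Theorem 3.2** ([6, Theorem 3.3])**.** *Let $f$ be convex and differentiable, and suppose that*

$$\mathbb{P}\Big(\liminf_{k\to\infty}\mathbb{P}\big(\{\operatorname{cm}(\mathfrak{D}_k,-G_k)\le0\}\cup\{G_k=0\}\mid\mathcal{F}_{k-1}\big)>p_*\Big)>0.$$

*Then there is a constant $\zeta$ such that $\mathbb{P}(T<\zeta)>0$. In particular, (1.3) holds if $\operatorname{dist}(x_0,\mathcal{S})>\zeta$.*

**Proof.** By (3.1), we have $\liminf_kP_k>p_*$ with positive probability. Countable subadditivity provides a rational $p\in(p_*,1)$ and an integer $N\ge0$ such that the event $H=\bigcap_{\ell\ge N}\{P_\ell\ge p\}$ has positive probability. Take $s$ and $\lambda$ from Lemma 3.2 for this $p$.

For $k\ge N$, let $H_k=\bigcap_{N\le\ell<k}\{P_\ell\ge p\}$, with $H_N$ being the sure event. Then $H\subseteq H_{k+1}\subseteq H_k$, and (3.3) applies to $H_{k+1}\in\mathcal{F}_{k-1}$. Hence

$$\mathbb{E}\big(A_{k+1}^s\mathbb{1}(H_{k+1})\big)\le\lambda\,\mathbb{E}\big(A_k^s\mathbb{1}(H_k)\big)\quad\text{for each }k\ge N.$$

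Since $A_k\le\alpha_0\gamma^N$ for $k\le N$, we obtain for every $\zeta>0$ that

$$\zeta^s\,\mathbb{P}\big(H\cap\{T\ge\zeta\}\big)\le\sum_{k=0}^\infty\mathbb{E}\big(A_k^s\mathbb{1}(H)\big)\le(\alpha_0\gamma^N)^s\Big(N+\frac1{1-\lambda}\Big).$$

Choose $\zeta$ so that $\zeta^s\,\mathbb{P}(H)$ exceeds the right-hand side. Then $\mathbb{P}(T<\zeta)>0$, and the last assertion follows as in Theorem 3.1. □

As in [6], the constant $\zeta$ depends on the law of the process. Here the dependence is only through $p$, $N$, and $\mathbb{P}(H)$, besides the parameters $\alpha_0$, $\theta$, and $\gamma$.

## 4 Tightness of the estimates

We check that the shorter argument loses nothing in the threshold or in the exponent $\beta$. Consider first uniformly distributed directions, as in [6, Corollary 4.1] and [7].

**Corollary 4.1.** *Let $f$ be convex and differentiable, and let $x_0\notin\mathcal{S}$. Suppose that each $\mathfrak{D}_k$ consists of $m$ independent vectors that are uniformly distributed on the unit sphere and drawn independently of $\mathcal{F}_{k-1}$. Then (1.3) holds if $\gamma=1$, or if $\gamma>1$ and*

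$$m<\log_2\Big(1-\frac{\log\theta}{\log\gamma}\Big). \tag{4.1}$$

**Proof.** For a fixed $g\ne0$, a uniformly distributed unit vector $\mathfrak{d}$ satisfies $\mathfrak{d}^{\mathsf T}g\ge0$ with probability $1/2$. Since $G_k$ is $\mathcal{F}_{k-1}$-measurable, independence shows that $\{\mathfrak{D}_k\}$ is $2^{-m}$-probabilistically ascent. Either hypothesis gives $2^{-m}>p_*$, so Theorem 3.1 applies. □

If the strict inequality (4.1) is reversed, then $\liminf_k\|G_k\|=0$ almost surely under the assumptions of [5, Corollary B.4]. Moreover, the example in [6, Theorem 4.2] shows that $p>p_*$ cannot be relaxed to $p\ge p_*$ in Theorem 3.1.

Regarding the exponent, Huang and Zhang report numerical evidence that their lower bound is sharp [7]. The following example, modeled on [6, Theorem 4.2] and [7, Example 3.1], shows that $\beta$ in (3.6) cannot be replaced with a smaller number.

**Proposition 4.1.** *Let $n=1$, $f(x)=x^2$, $x_0=\alpha_0=1$, $\rho(\alpha)=\alpha^2/2$, and $p\in(p_*,1)$. Let $\xi_0,\xi_1,\dots$ be independent random signs with $\mathbb{P}(\xi_k=1)=p$, and let $\mathcal{F}_k=\sigma(\xi_0,\dots,\xi_k)$. Set $\mathfrak{D}_k=\{\xi_k\}$ if $X_k\ge0$, and $\mathfrak{D}_k=\{-\xi_k\}$ otherwise. Then $\{\mathfrak{D}_k\}$ is $p$-probabilistically ascent, and*

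$$\frac p2\Big(\frac rR\Big)^\beta\le\mathbb{P}(T<r)\le\mathbb{P}\Big(\inf_{k\ge0}|X_k|>1-r\Big)\le r^\beta\quad\text{for all }r\in(0,1].$$

**Proof.** If $G_k\ne0$ and $\xi_k=1$, then the polling direction has the sign of $G_k$, which proves the ascent property. The first inequality follows from (3.6) because $R>1$. The second follows from $|X_k|\ge1-T$.

For the third, let $N$ be the least nonnegative integer with $\theta^N<r$. Suppose that $\xi_k=-1$ for some $k<N$, and take the first such $k$. All earlier iterations are unsuccessful, so $X_k=1$ and $A_k=\theta^k\in[r,1]$. The direction $-1$ decreases $f$ by $2A_k-A_k^2\ge A_k^2>\rho(A_k)$. Hence $|X_{k+1}|=1-A_k\le1-r$.

Consequently, the event $\{\inf_k|X_k|>1-r\}$ requires $\xi_0=\dots=\xi_{N-1}=1$, which has probability $p^N=(\theta^N)^\beta\le r^\beta$. □

## 5 Conclusion

We have proved the non-convergence theorem of Huang and Zhang from two facts. First, when $p>p_*$, a fractional moment of the step size decays geometrically, so the current step size controls the distance that remains to be traveled. Second, an initial run of unsuccessful iterations has positive probability and makes the step size arbitrarily small without moving the iterate. Inequality (3.4) combines these facts and yields both non-convergence and lower bounds for its probability. Its derivation uses the objective function and the polling directions only through $P_k\ge p$ and $\|X_{k+1}-X_k\|\le A_k$, so the argument may also be useful for other randomized methods with the same step-size rule.
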